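# When does a kernel on the sites help? A critical dimension and a critical noise level for two-kernel spatial regression

Claude

*Autonomous unpublished manuscript*

**Titre :** Quand un noyau sur les sites est-il utile ? Dimension critique et niveau de bruit critique pour la régression spatiale à deux noyaux

**Abstract:** The spatial regression estimator of Ternynck (2014) multiplies a kernel on the curves by a kernel on the sites. The second kernel worsens the known risk bound, yet in simulations it brings the prediction error below the noise variance. We ask when this gain is possible, and find that four is a critical dimension. For regular covariates of dimension at least four, and for Brownian curves, no symmetric nonnegative site kernel gives a gain below a positive noise level. In dimension at most three, a suitable one can give a gain at every noise level. For the usual kernels, cross-validation undergoes a discontinuous transition. Above a critical noise level it selects a bounded window and is inconsistent for the regression function. Below that level it satisfies an oracle inequality and, in finite dimension, switches the site kernel off.

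**Résumé :** Nous étudions quand un noyau sur les sites permet de prédire avec une erreur inférieure à la variance du bruit. La dimension quatre est critique, et la validation croisée présente une transition discontinue en un niveau de bruit critique.

**Keywords:** kernel regression, random field, functional data, cross-validation, phase transition

**AMS subject classifications:** 62G08, 62G20, 62M30

## 1. Introduction

When curves and responses are recorded on a lattice, it is natural to favour the observations that are close to the target both as curves and as sites. Ternynck (2014) does so with a product of two kernels. Dabo-Niang et al. (2016) and Ahmed et al. (2018) study multivariate and nearest-neighbour versions.

In Ternynck (2014), theory and simulations point in opposite directions. The error bound is of order $b+(\hat n\rho^N\varphi_x(b))^{-1/2}$, where $\rho\to0$ is the spatial bandwidth and $\varphi_x$ the small ball probability. Localizing in space only enlarges it. In the simulations, however, the site kernel reduces the prediction error, even below the noise variance. No consistent estimator of the regression function can do this in the limit, so the site kernel must be predicting the noise. We ask when a product kernel can profit from doing so, and what the cross-validated estimator then converges to.

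The closest earlier results concern the two kernels separately. If location is the only regressor, positively correlated errors make cross-validation undersmooth (Altman, 1990; Hart, 1991; Chu and Marron, 1991). With a random covariate alone, its optimality is known for dependent real data (Härdle and Vieu, 1992; Kulik and Lorek, 2011) and for independent functional data (Rachdi and Vieu, 2007). For independent observations it also smooths out irrelevant regressors (Hall et al., 2007). In a stationary field, the site is irrelevant to the regression function but informative about the error, so these effects compete. To our knowledge, the outcome has not been determined.

Let $(X_i)_{i\in\mathbb Z^N}$ be a stationary field with values in a separable semi-metric space $(\mathcal E,d)$ and marginal law $\mu$. We observe $X_i$ and
$$Y_i=r(X_i)+\sigma\varepsilon_i,\qquad i\in\mathcal I_n=\{1,\dots,n\}^N,$$
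where $\sigma>0$ and the noise has unit variance and correlation function $\Gamma$. Put $\hat n=n^N$, $\bar r=\mathbb Er(X_0)$ and $v=\operatorname{Var}r(X_0)$. The norm on sites is Euclidean. Positive constants $c,C$ never depend on $n$, on the bandwidths or on the weights $a$ introduced below.

Write $\ell=n\rho$ for the window radius in lattice units, and $t=(b,\ell)$. Put $K_{ii}=W_{ii}=0$ and, for $j\ne i$,
$$K_{ij}=K_1\Big(\frac{d(X_i,X_j)}b\Big)K_2\Big(\frac{\|i-j\|}\ell\Big),\qquad S_i=\sum_{j\in\mathcal I_n}K_{ij},\qquad W_{ij}=\frac{K_{ij}}{S_i}.$$
If $S_i=0$, we call row $i$ *empty* and fall back on the sample mean, $W_{ij}=1/(\hat n-1)$. The leave-one-out estimator is $r_n(X_i)=\sum_jW_{ij}Y_j$. Infinite bandwidths are allowed, and $\ell=\infty$ gives the one-kernel estimator. The estimation loss and the cross-validation criterion are
$$L_n(t)=\frac1{\hat n}\sum_i\big(r_n(X_i)-r(X_i)\big)^2,\qquad CV_n(t)=\frac1{\hat n}\sum_i\big(r_n(X_i)-Y_i\big)^2 .$$

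To avoid fixing the shape of $K_2$, we also work on the whole lattice. A *site kernel* is any nonzero, finitely supported family $a=(a_h)_{h\ne0}$ with $a_h=a_{-h}\ge0$. Put
$$\xi_h=K_1(d(X_0,X_h)/b),\qquad S=\sum_ha_h\xi_h,\qquad w_h=a_h\xi_h/S,$$
with $0/0=0$. The predictor of $Y_0$ is $\hat Y_0=\sum_hw_hY_h+\bar r\,1_{\{S=0\}}$. Its error in the absence of noise is $e=\sum_hw_hr(X_h)+\bar r\,1_{\{S=0\}}-r(X_0)$. Define
$$B=\mathbb Ee^2,\quad V=\mathbb E\sum_{h,h'}w_hw_{h'}\Gamma(h-h'),\quad T=\mathbb E\sum_hw_h\Gamma(h),\quad G=2T-V .$$
These do not depend on $\sigma$. When the noise is centered and independent of the curves,
$$\mathbb E(\hat Y_0-r(X_0))^2=B+\sigma^2V,\qquad \mathbb E(\hat Y_0-Y_0)^2=\sigma^2+B-\sigma^2G .$$
Thus some product kernel beats the noise variance exactly when $\sigma>\sigma_*$, where
$$\sigma_*^2=\inf\{B(a,b)/G(a,b):\ G(a,b)>0\},\qquad \inf\emptyset=\infty. \tag{1}$$

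**Remark 1.**

- The selection step in Section 3.1 of Ternynck (2014) is printed with $L_n$, which involves the unknown $r$. We use the feasible criterion $CV_n$, which is the quantity reported in Table 1 there.
- The additive oracle $r(X_0)+\Gamma(h)(Y_h-r(X_h))$ has error $\sigma^2(1-\Gamma(h)^2)$ for every $\sigma$. So correlated noise is always partly predictable, and a positive $\sigma_*$ is then a limitation of product kernels.

Section 2 states the results, Section 3 relates them to the published simulations, and Section 4 concludes. The proofs are in the Appendix.

## 2. Assumptions and main results

Let $\varphi_x(b)=\mu\{y:d(x,y)\le b\}$, $\varphi^+(b)=\sup_x\varphi_x(b)$ and $\bar\varphi(b)=\int\varphi_x(b)\mu(dx)$. The smoothed regression function and its squared bias are given by
$$p_b(x)=\int K_1\Big(\frac{d(x,y)}b\Big)\mu(dy),\qquad r_b(x)=\frac1{p_b(x)}\int K_1\Big(\frac{d(x,y)}b\Big)r(y)\mu(dy),$$
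and $B_\infty(b)=\int(r_b-r)^2d\mu$. The oscillation of $r$ at scale $b$ is measured by
$$J(b)=\iint K_1\Big(\frac{d(x,y)}b\Big)^2(r(x)-r(y))^2\mu(dx)\mu(dy),\qquad \omega(b)=\frac{J(b)}{\bar\varphi(b)} .$$

- **A1:** $K_1$ and $K_2$ are nonincreasing, equal to $1$ at $0$, continuous on $[0,1]$, positive on $[0,1)$ and zero on $(1,\infty)$.
- **A2:** $(X_i)$ is strictly stationary and ergodic, $r$ is bounded and Lipschitz, and $r(X_0)\ne r(X_h)$ a.s. for $h\neq0$.
- **A3:** The field $(\varepsilon_i)$ is centered, stationary and independent of the field $(X_i)$. It has $\sum_h|\Gamma(h)|<\infty$ and an everywhere positive spectral density. For all finitely supported arrays $A$, $\operatorname{Var}(\sum A_{ij}\varepsilon_i\varepsilon_j)\le C\sum A_{ij}^2$.
- **A4 (local dependence):** For some $C_0\geq1$, a.s., $\ C_0^{-1}\mu\le\mathbb P(X_0\in\cdot\mid X_j,\ j\ne0)\le C_0\mu$.
- **A5 (mixing):** For finite sets of sites, the strong mixing coefficients of $(X_i)$ satisfy $\alpha(E,E')\le C(|E|+|E'|)^{\tilde\beta}\operatorname{dist}(E,E')^{-\theta}$, with $\tilde\beta\ge1$ and $\theta>2N$.
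- **A6 (finite dimension):** For some $D,\gamma>0$, as $b\to0$, $\varphi_x(b)\asymp b^D$ uniformly on the support of $\mu$, and $B_\infty(b)\asymp b^\gamma$.

**Remark 2.**

- Up to normalization, A1 covers the uniform, Epanechnikov and Parzen kernels. A3 covers Gaussian noise with $\Gamma(h)=\exp(-\|h\|^2/s^2)$.
- A4 is a uniform version of the finite-energy condition of percolation theory. It places no restriction on $\mu$ and implies no mixing rate. It holds if the curves are conditionally independent given a stationary label field, with conditional densities bounded above and below with respect to one measure.
- A6 holds with $\gamma=4$ on a flat torus, for a positive $C^1$ density and a nonconstant $r\in C^2$.

**Theorem 1.** *Assume A1–A4.*

*(i) For every site kernel $a$ and every $b\in(0,\infty]$,*
$$G(a,b)\le C\,\frac{\varphi^+(b)}{\omega(b)^2}\,B(a,b).$$
*In particular, $\sigma_*>0$ if $\varphi^+(b)=O(\omega(b)^2)$ as $b\to0$.*

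*(ii) If $\Gamma(h_0)>0$ for some $h_0\ne0$, and $B_\infty(b)/p_b(X_0)\to0$ in probability as $b\to0$, then $\sigma_*=0$.*

The two conditions meet in dimension four. The Euclidean cases below include curves compared through a projection semi-metric with $D$ components.

**Corollary 1.** *Assume A1–A4 and $\Gamma(h_0)>0$ for some $h_0\ne0$.*

*(i) If $\mu$ has a bounded density on $\mathbb R^D$ with $D\ge4$, and $\mu(\nabla r\ne0)>0$, then $\sigma_*>0$.*

*(ii) If $\mu$ is a nondegenerate Gaussian law on $\mathbb R^D$ with $D\le3$, and $r$ has bounded second derivatives, then $\sigma_*=0$.*

*(iii) If $\mu$ is Wiener measure on $L^2[0,1]$, $K_1(1)>0$, and $r$ has a bounded third Fréchet derivative, then $\sigma_*>0$.*

The reason is as follows. A neighbouring site passes the covariate kernel with probability of order $b^D$, and this limits the gain. The proof shows that no site kernel can push the squared bias below order $b^4$. The kernel that succeeds for $D\le3$ consists of two spikes on a very wide flat floor.

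### Application to cross-validation

We return to the usual kernels $a_h=K_2(\|h\|/\ell)$. Fix $b_0>0$ and $q>1$, and consider the grid
$$b\in\{b_0q^{-m}:m\ge0\}\cup\{\infty\},\qquad \ell\in\{q^m:m\ge1\}\cup\{\infty\}.$$
Let $\mathcal T_n$ consist of the grid pairs with $b\ge1/\hat n$ and either $\ell\le n^2$ or $\ell=\infty$. Let $\hat t=(\hat b,\hat\ell)$ minimize $CV_n$ over $\mathcal T_n$, and put $\hat\rho=\hat\ell/n$.

Let $\mathcal T$ be the set of all grid pairs with $\ell<\infty$. Define $\sigma_c\geq\sigma_*$ by restricting the infimum (1) to $\mathcal T$. Let $\mathcal M_\sigma$ be the set of minimizers of $B-\sigma^2G$ over $\mathcal T$. Limits below are in probability.

**Theorem 2.** *Assume A1–A3.*

*(i) If $\sigma<\sigma_c$, then $\hat\ell\to\infty$, $L_n(\hat t)\to0$ and $CV_n(\hat t)\to\sigma^2$.*

*(ii) If $\sigma>\sigma_c$, then $\mathcal M_\sigma$ is finite and nonempty, and $\mathbb P(\hat t\in\mathcal M_\sigma)\to1$. Moreover,*
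$$CV_n(\hat t)\to\sigma^2+\min_{\mathcal T}(B-\sigma^2G)<\sigma^2,\qquad L_n(\hat t)=B(\hat t)+\sigma^2V(\hat t)+o_P(1),$$
*and $B>0$ on $\mathcal M_\sigma$, so the estimator is inconsistent.*

*(iii) If A4 also holds, then $\sigma_c>0$ and $\bigcup_{\sigma>\sigma_c}\mathcal M_\sigma$ is finite. Hence there is $\eta_0>0$ such that $\mathbb P(L_n(\hat t)\ge\eta_0)\to1$ for every $\sigma>\sigma_c$.*

By (iii), the limiting loss jumps at $\sigma_c$, and the selected window stays bounded as $\sigma\downarrow\sigma_c$. Also, $\sigma_c>0$ in every dimension. In the setting of Corollary 1(ii), the usual kernels therefore miss a gain that other site kernels obtain.

**Theorem 3.** *Assume A1–A5 and $\sigma<\sigma_c$.*

*(i) For some $\delta>0$ depending only on $N$ and $\tilde\beta$,*
$$L_n(\hat t)\le(1+o_P(1))\min_{\mathcal T_n}L_n+O_P(\hat n^{-\delta}).$$

*(ii) If A6 also holds and $K_2$ is strictly decreasing on $[0,1]$, then*
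$$\hat\rho\to\infty,\qquad \frac{L_n(\hat t)}{\min_{\mathcal T_n}L_n}\to1,\qquad L_n(\hat t)=O_P\big(\hat n^{-\gamma/(\gamma+D)}\big).$$

**Remark 3.**

- Under A1–A6, with $K_2$ strictly decreasing and $\sigma\ne\sigma_c$, the selected window is either bounded or much larger than the observed region. The regime $\rho\to0$, $n\rho\to\infty$ of the existing theory is selected with probability tending to zero.
- Theorem 3(i) gives asymptotic optimality whenever the oracle loss decays more slowly than every power of $n$, as is typical in infinite dimension.

## 3. Numerical illustration

We run no new simulations. The noise in Ternynck (2014) has $N=2$, $\sigma^2=0.1$ and $\Gamma(h)=\exp(-\|h\|^2/25)$. If $q<\sqrt2$, the pair $(\infty,q)$ averages the four nearest neighbours. For this pair,
$$G=2\exp(-1/25)-\tfrac14\big(1+\exp(-2/25)\big)^2\approx0.997,\qquad B\le4v .$$
So $\sigma_c^2\le4.02\,v$ for every covariate field satisfying A2. For independent curves, $B=5v/4$ and $\sigma_c^2\le1.26\,v$.

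The following values are reported in that paper.

| Setting | $R^2$, one kernel | Error, one kernel | Error, two kernels | Selected $\rho$ |
|---|---|---|---|---|
| Model A, Case 2, $a=5$ | 0.054 | 0.093 | 0.007 | 0.126–0.322 |
| Model B, Case 1, $a=20$ | 0.988 | 0.100 | 0.049 | 0.322–0.662 |
| Model B, Case 2, $a=50$ | 0.996 | 0.108 | 0.086 | 0.482–1.358 |

In the first row, Minkowski's inequality shows that the root mean square distance from the two-kernel estimate to $r$ is at least $\sqrt{0.1}-\sqrt{0.007}\approx0.23$, up to Monte Carlo error.

The scalar parameter $a$ is interpreted there as governing spatial dependence. However, it enters only through a positive deterministic factor, which increases the amplitude of the signal. The table thus shows the window widening and the gain shrinking as the signal-to-noise ratio grows, in line with Theorem 2. The agreement is only qualitative, since that design has 625 sites and is not exactly stationary.

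## 4. Conclusion

A site kernel beats the noise variance by predicting the noise, at the cost of consistency for $r$. Whether this can pay at low noise levels depends on the covariate dimension, and the critical value is four. With the usual kernels, cross-validation passes abruptly from estimating $r$ to interpolating the noise.

Three points remain open here. We do not treat $\sigma=\sigma_c$. We prove $\hat\rho\to\infty$ only in finite dimension. Finally, A4 excludes spatially correlated Gaussian curves, which are covered only by Theorem 2(i)–(ii).

## 5. Appendix

### 5.1. Preliminary results

We write "whp" for "with probability tending to one". Put $k=\min(\ell,n)^N$ and $\Lambda=\log^3n$. Since $|\mathcal T_n|=O(\log^2n)$, Markov's inequality gives the following rule, which also holds conditionally on the curves:

> If $Z_n(t)\ge0$ and $\mathbb EZ_n(t)\le Cz_n(t)$, then whp $Z_n(t)\le\Lambda z_n(t)$ for all $t\in\mathcal T_n$.

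By A4, the law of one curve given any collection of the others lies between $\mu/C_0$ and $C_0\mu$. By A3, the eigenvalues of every finite matrix $\Sigma=(\Gamma(i-j))$ lie in $[c,C]$.

Let $\langle u,u'\rangle_n=\hat n^{-1}\sum_iu_iu'_i$, with norm $\|\cdot\|_n$, and let $\mathbf r=(r(X_i))_i$. The quantities
$$B_n=\|W\mathbf r-\mathbf r\|_n^2,\qquad V_n=\hat n^{-1}\operatorname{tr}(W\Sigma W^\top),\qquad T_n=\hat n^{-1}\operatorname{tr}(W\Sigma)$$
are bounded. Empty rows contribute $O(1/\hat n)$ to $V_n$ and $T_n$. If $\pi_n$ is the proportion of nonempty rows, the ergodic theorem gives, uniformly in $t$,
$$B_n\ge v-C\pi_n-o_P(1),\qquad |T_n|\le\pi_n+o(1). \tag{2}$$
The largest column sum $\nu$ of $W$ is at most $Ck$.

**Lemma 1.** *Under A1–A2, $B(a,b)>0$. If A4 also holds, then $J(b)>0$, $B_\infty(b)>0$, $\bar\varphi(b)\to0$ as $b\to0$, and*
$$B(a,b)\ge c\,J(b)^2\,\frac{(\sum_ha_h)^2}{\mathbb ES^2}\ge c\,J(b)^2 .$$

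**Lemma 2.** *Under A1–A3, $\|\varepsilon\|_n^2\to1$ and, whp, for all $t\in\mathcal T_n$,*
$$\big|CV_n-\sigma^2\|\varepsilon\|_n^2-L_n+2\sigma^2T_n\big|\le\Lambda\sqrt{(B_n+V_n)/\hat n},$$
$$\big|L_n-B_n-\sigma^2V_n\big|\le\Lambda\sqrt{\nu(B_n+V_n)/\hat n}.$$

**Lemma 3.** *Assume A1–A3. Sample statements refer to pairs in $\mathcal T_n$.*

*(a) For fixed $t\in\mathcal T$, $L_n\to B+\sigma^2V$ and $T_n\to T$.*

*(b) For fixed $\ell<\infty$, $(B,V,T)\to(v,0,0)$ as $b\to0$. There is $b_1>0$ such that, whp, $L_n-2\sigma^2|T_n|\ge v/2$ for all $b\le b_1$.*

*(c) For every $\eta>0$ there is $\ell_1$ such that, whp, $|T_n|\le\eta$ for all pairs with $\ell\ge\ell_1$.*

*(d) $\min_bL_n(b,\infty)\to0$.*

**Lemma 4.** *Under A1–A4, $\mathbb E|T_n|\le C/k$. On the grid, $\eta(\ell)=\sup_b|T|/(B+V)$ is bounded and tends to $0$ as $\ell\to\infty$.*

For the last lemma, put $\underline b=\min(b,1)$, $\varphi=\underline b^D$, $R(t)=\underline b^\gamma+1/(k\varphi)$ and $\zeta=D/(\gamma+D)$. Note that $R\ge k^{\zeta-1}$. With sums over $j\in\mathcal I_n\setminus\{i\}$, define
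$$\kappa_i(\ell)=\frac{\sum_jK_2(\|i-j\|/\ell)^2}{\big(\sum_jK_2(\|i-j\|/\ell)\big)^2},\qquad \chi_b(x)=\frac{\int K_1(d(x,y)/b)^2\mu(dy)}{p_b(x)^2},$$
$$Q_n(t)=B_\infty(b)+\frac{\sigma^2}{\hat n}\sum_i\kappa_i(\ell)\chi_b(X_i).$$
By A1, A6 and Lemma 1, we have $\kappa_i\asymp1/k$, $\chi_b\asymp1/\varphi$ and $Q_n\asymp R$ on the whole grid.

**Lemma 5.** *Assume A1–A6 and fix $\delta'\in(0,1/2)$. Call $t\in\mathcal T_n$ regular if $k\varphi\ge\hat n^{\delta'}$.*

*(a) Whp, $L_n\ge c\,\hat n^{-\delta'}$ at all pairs that are not regular.*

*(b) Uniformly over regular pairs, both $L_n$ and $CV_n-\sigma^2\|\varepsilon\|_n^2$ equal $(1+o_P(1))Q_n$.*

### 5.2. Proofs

#### 5.2.1. Proof of Theorem 1

**(i)** By A3, $G\le\mathbb E\sum_h(2w_h\Gamma(h)-cw_h^2)$. Maximizing each term and using A4,
$$G\le C\sum_{h\ne0}\Gamma(h)^2\,\mathbb P(\xi_h>0)\le C\bar\varphi .$$
It therefore suffices to prove
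$$B\ge c\,J^2/(\bar\varphi\varphi^+). \tag{3}$$
Note that $J\le C\bar\varphi\le C\varphi^+$.

Let $m\geq 0$ be the largest even integer with $C_0m\varphi^+\le1/2$. Choose a symmetric set $H$ of $m$ nonzero sites carrying the largest values of $a$. Put $a'=a1_{H^c}$, $s=\sum_ha'_h$ and $\tau=\max_ha'_h$. Primes denote quantities computed with $a'$.

If $\xi_h=0$ for all $h\in H$, then $e=e'$. Given the curves outside $H$, which determine $e'$, this event has probability at least $1/2$. Hence
$$B'\le2B. \tag{4}$$
If $s=0$, then $B'=v>0$ and (3) follows. Otherwise there are two cases.

*First case: $\tau\le8C_0\varphi^+s$.* By A4,
$$\mathbb ES'^2\le C_0\bar\varphi\,\tau s+C_0^2s^2\int\varphi_x(b)^2\mu(dx)\le C\bar\varphi\varphi^+s^2 .$$
Lemma 1, applied to $a'$, and (4) give (3).

*Second case: $\tau>8C_0\varphi^+s$.* Since $\tau\le s$, we have $8C_0\varphi^+<1$, and so $m\ge1/(4C_0\varphi^+)$. For $h\in H$, let
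$$F_h=\{S'\le\tau\}\cap\{\xi_j=0\text{ for all }j\in H\setminus\{h\}\}.$$
This event does not involve $X_h$. Markov's inequality and a union bound give $\mathbb P(F_h\mid X_0)\ge1-\frac18-\frac12=\frac38$.

Since $a_h\ge\tau$, on $F_h\cap\{\xi_h>0\}$ we have
$$w_h\ge\xi_h/2,\qquad e=w_h\big(r(X_h)-r(X_0)\big)+(1-w_h)e' .$$
On this event, therefore, $\xi_h^2(r(X_h)-r(X_0))^2\le8(e^2+e'^2)$. These events are disjoint as $h$ ranges over $H$. Summing, and using A4 for $X_h$, we obtain
$$8(B+B')\ge\sum_{h\in H}\mathbb E\big[1_{F_h}\xi_h^2(r(X_h)-r(X_0))^2\big]\ge\frac{3m}{8C_0}J .$$
By (4), $B\ge cJ/\varphi^+$, which implies (3).

For the last assertion of (i), note that $\omega(b)\ge J(b_1)>0$ for $b\ge b_1$. So the hypothesis makes $\varphi^+/\omega^2$ bounded on $(0,\infty]$.

**(ii)** Fix $A>0$ and put $\tau=AB_\infty(b)>0$. Let $a$ be the uniform probability on $\{-m,\dots,m\}^N\setminus\{0\}$, plus a mass $\tau$ at each of $\pm h_0$. Let $m\to\infty$ with $b$ fixed.

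For fixed $x$, the averages of $K_1(d(x,X_h)/b)$ and of $K_1(d(x,X_h)/b)r(X_h)$ converge a.s. to $p_b(x)$ and $p_b(x)r_b(x)$. By Fubini's theorem and A4, this remains true for $x=X_0$. With $p=p_b(X_0)$, the total weight at $\pm h_0$ thus tends to
$$w=\frac{\tau(\xi_{h_0}+\xi_{-h_0})}{p+\tau(\xi_{h_0}+\xi_{-h_0})},$$
while the other weights tend to zero uniformly. As $\Gamma$ is summable and $r$ is Lipschitz, bounded convergence gives
$$\lim_mG\ge2\Gamma(h_0)\mathbb Ew-\mathbb Ew^2,\qquad \lim_mB\le2B_\infty(b)+Cb^2\mathbb Ew .$$
Moreover, using A4,
$$w\le\frac{2\tau}{p+2\tau},\qquad \frac{2\tau p}{C_0(p+2\tau)}\le\mathbb E(w\mid X_0)\le2C_0\tau .$$

Now let $b\to0$, so that $\tau/p\to0$ in probability. Then $\mathbb Ew^2=o(\tau)$ and eventually $\mathbb Ew\ge\tau/C_0$. Hence $\lim_mG\ge c\tau$ and $\lim_mB\le(2/A+Cb^2)\tau$, with constants independent of $A$. So $\sigma_*^2\le C/A$ for every $A$. ∎

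#### 5.2.2. Proof of Corollary 1

**(i)** Let $f$ be the density. We have $\bar\varphi\le\varphi^+\le Cb^D$. By Rademacher's theorem and the continuity of translations in $L^2$,
$$b^{-D-2}J(b)\to\iint K_1(\|u\|)^2\langle\nabla r(x),u\rangle^2f(x)^2\,du\,dx>0 .$$
So $\omega\ge cb^2$ for small $b$, and Theorem 1(i) applies.

**(ii)** For $\|u\|\le1$ and $b\le1$, $|\log f(x+bu)-\log f(x)|\le Cb(1+\|x\|)$. The probability density proportional to $K_1(\|u\|)f(x+bu)$ therefore has mean $O(b(1+\|x\|))$. Taylor's formula gives $|r_b(x)-r(x)|\le Cb^2(1+\|x\|)$, so $B_\infty=O(b^4)$. Since $p_b(x)/b^D$ has a positive limit, Theorem 1(ii) applies.

**(iii)** Let $X,X'$ be independent with law $\mu$. Then $Z=X-X'$ and $U=(X+X')/2$ are independent, and
$$r(X)-r(X')=\langle\nabla r(U),Z\rangle+O(\|Z\|^3).$$
Expand $Z=\sum_mZ_m\psi_m$ in the Karhunen–Loève basis. Since $r$ is nonconstant and $U$ has full support, $\mathbb E\langle\nabla r(U),\psi_m\rangle^2>0$ for some $m$.

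The function $F(u)=\mathbb P(\|Z-Z_m\psi_m\|\le u)$ is log-concave, because Gaussian measures are (Borell, 1974). The Brownian small ball estimate gives $F(u)\ge\mathbb P(\|Z\|\le u)\ge\exp(-C/u^2)$ for small $u$ (see Li and Shao, 2001). By concavity of $\log F$, for small $b$,
$$\log F(b)-\log F(b-b^3)\le\frac{b^3}{b/2-b^3}\,|\log F(b/2)|\le C .$$

Given $\|Z\|\le b$, the density of $Z_m$ is proportional to a fixed centered Gaussian density times $F(\sqrt{b^2-z^2})$. On $[-b^2,b^2]$ it is thus at least a constant times its maximum. So it is bounded by $C/b^2$, and $\mathbb E(Z_m^2\mid\|Z\|\le b)\ge cb^4$.

By symmetry, the coordinates of $Z$ are conditionally uncorrelated. Since $K_1(1)>0$, it follows that $\sqrt\omega\ge cb^2-Cb^3$. Projection on eight coordinates gives $\varphi^+=O(b^8)$, and Theorem 1(i) applies. ∎

#### 5.2.3. Proof of Theorem 2

By Lemma 2, uniformly on $\mathcal T_n$,
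$$CV_n=\sigma^2+L_n-2\sigma^2T_n+o_P(1). \tag{5}$$
By Lemma 3(a), $CV_n\to\sigma^2+B-\sigma^2G$ at each $t\in\mathcal T$.

**(i)** Since $B>0$ and $\sigma<\sigma_c$, we have $B-\sigma^2G>0$ on $\mathcal T$. Fix $\ell_1$. Lemma 3(b) covers all but finitely many pairs with $\ell\le\ell_1$. So, whp, $\min_{\ell\le\ell_1}CV_n$ exceeds $\sigma^2$ by a positive constant.

On the other hand, $\min CV_n\le\sigma^2+o_P(1)$ by Lemma 3(c),(d). Hence $\hat\ell\to\infty$. Lemma 3(c) gives $T_n(\hat t)\to0$, and (5) gives the other two limits.

**(ii)** Choose $t_0\in\mathcal T$ with $B(t_0)-\sigma^2G(t_0)=-g<0$. By (5) and Lemma 3(b),(c), there is a finite set $\mathcal F\subset\mathcal T$ containing $t_0$ such that, whp, $CV_n\ge\sigma^2-g/2$ outside $\mathcal F$. Taking limits shows that $B-\sigma^2G\ge-g/2$ on $\mathcal T\setminus\mathcal F$. All the assertions now follow from the convergence of $CV_n$ and $L_n$ on $\mathcal F$, and from Lemma 1.

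**(iii)** By Lemma 4, $G=2T-V\le2\eta(\ell)B$ for large $\ell$. By Lemma 3(b), $G/B\to0$ as $b\to0$ for fixed $\ell$. So
$$\{t\in\mathcal T:G/B\ge u\}\text{ is finite for every }u>0. \tag{6}$$
In particular $G/B$ is bounded above, and $\sigma_c>0$.

Suppose $\sigma_c<\infty$. Choose $t_0$ with $G(t_0)>0$ and put $\sigma_1^2=2B(t_0)/G(t_0)$. Let $\sigma>\sigma_c$ and $t\in\mathcal M_\sigma$. If $\sigma\le\sigma_1$, then $G(t)/B(t)\ge\sigma_1^{-2}$. If $\sigma>\sigma_1$, then
$$G(t)\ge G(t_0)-B(t_0)/\sigma^2\ge G(t_0)/2,$$
while $B(t)\le4\|r\|_\infty^2$. By (6), all such $t$ lie in one finite set. Take for $\eta_0$ half the minimum of $B$ on that set. ∎

#### 5.2.4. Proof of Theorem 3

**(i)** First let $k\le\hat n^{2\delta}$. Each of $B_n,V_n,T_n$ is an average of bounded functions of $(X_j)_{\|j-i\|\le\ell}$, with respective means $B,V,T$, up to two uniform errors. Boundary rows contribute $O(\ell/n)$, and the sample mean in empty rows contributes $O_P(\hat n^{-1/2})$.

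The covariance of two variables bounded by one is at most four times their mixing coefficient. By A5, these averages therefore have variance at most $Ck^{\tilde\beta}/\hat n$. Combine this with Lemma 2 and $\nu\le Ck$. For $\delta$ small enough, whp, at all such pairs,
$$|T_n-T|+|L_n-B-\sigma^2V|\le\hat n^{-\delta}.$$

If instead $k>\hat n^{2\delta}$, Lemma 4 gives $|T_n|\le\Lambda/k\le\hat n^{-\delta}$ whp. Put $\eta(\infty)=0$. Lemmas 2 and 4 now show that, whp, on all of $\mathcal T_n$,
$$\big|CV_n-\sigma^2\|\varepsilon\|_n^2-L_n\big|\le C\eta(\ell)L_n+C\hat n^{-\delta}.$$

Let $t^*=(b^*,\ell^*)$ minimize $L_n$. Since $CV_n(\hat t)\le CV_n(t^*)$,
$$(1-C\eta(\hat\ell))L_n(\hat t)\le(1+C\eta(\ell^*))L_n(t^*)+C\hat n^{-\delta}.$$
We have $\hat\ell\to\infty$ by Theorem 2, and $\ell^*\to\infty$ by Lemmas 1 and 3(a),(b),(d). This proves (i).

**(ii)** Take $\delta'<\min(\delta,1-\zeta,1/2)$. As $r$ is Lipschitz, $\gamma\ge2$. So $\mathcal T_n$ contains a pair with $\ell=\infty$ and $b\asymp\hat n^{-1/(\gamma+D)}$. This pair is regular, so Lemma 5(b) gives $L_n(t^*)\le C\hat n^{\zeta-1}$ whp.

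By (i) and Lemma 5(a), both $\hat t$ and $t^*$ are regular whp. Lemma 5(b) then yields $L_n(\hat t)/L_n(t^*)\to1$ and the stated rate. It also yields $\hat b^\gamma\le C\hat n^{\zeta-1}$ whp, and hence
$$B_\infty(\hat b)\le C/(\hat n\hat b^D). \tag{7}$$

Fix $A\ge1$. We claim that, for some $c_A>0$ and all large $n$,
$$\kappa_i(\ell)\ge(1+c_A)\kappa_i(\infty)\quad\text{for all }i\text{ and all }\ell\le An. \tag{8}$$
Indeed, $\kappa_i(\ell)/\kappa_i(\infty)=\mathbb EU^2/(\mathbb EU)^2$, where $U=K_2(\|i-j\|/\ell)$ and $j$ is uniform on $\mathcal I_n\setminus\{i\}$. The events $\{\|i-j\|\le n/8\}$ and $\{\|i-j\|\ge n/4\}$ each have probability at least $c$.

If $\ell\le n/5$, then $U=0$ on the second event, and the Cauchy–Schwarz inequality gives (8). Otherwise the values of $U$ on the two events differ by at least
$$\inf_{1/5\le\rho\le A}\big[K_2(1/(8\rho))-K_2(1/(4\rho))\big]>0 .$$
This bounds $\operatorname{Var}U$ from below, and (8) follows again.

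By (7) and (8), whp, $\hat\ell\le An$ implies $Q_n(\hat t)\ge(1+c'_A)Q_n(\hat b,\infty)$ for some constant $c'_A>0$. The pair $(\hat b,\infty)$ is also regular. By Lemma 5(b), it would then have a smaller value of $CV_n$ than $\hat t$. Hence $\mathbb P(\hat\rho\le A)\to0$. ∎

#### 5.2.5. Proof of Lemma 1

We use the Dirichlet form identity familiar from reversible Markov chains. Since $Se=\sum_ha_h\xi_h(r(X_h)-r(X_0))$, stationarity and the symmetry of $a$ give
$$-\mathbb E[S\,r(X_0)\,e]=\tfrac12\sum_ha_h\,\mathbb E\big[\xi_h(r(X_h)-r(X_0))^2\big]. \tag{9}$$
If $B=0$, then (9) and A2 force $S=0$ a.s. But then $B=v>0$, a contradiction.

Under A4, the right side of (9) is at least $J\sum_ha_h/(2C_0)$, because $\xi_h\ge\xi_h^2$. The left side is at most $\|r\|_\infty(B\,\mathbb ES^2)^{1/2}$, and $S\le\sum_ha_h$. This proves the displayed bounds.

By A2 and A4, $r(x)\ne r(y)$, and hence $d(x,y)>0$, for $\mu\otimes\mu$-almost all $(x,y)$. So $\bar\varphi(b)\to0$. Separability gives $\mu\otimes\mu\{d<b\}>0$, so $J>0$. Finally $\int p_b\,r\,(r-r_b)\,d\mu\ge J/2$, so $B_\infty>0$. ∎

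#### 5.2.6. Proof of Lemma 2

A3 gives $\operatorname{Var}\|\varepsilon\|_n^2\le C/\hat n$. We now use the standard expansion for linear smoothers, as in Li (1987). With $z=W\mathbf r-\mathbf r$, the two expressions to be bounded are
$$-2\sigma\langle\varepsilon,z\rangle_n-2\sigma^2\big(\langle\varepsilon,W\varepsilon\rangle_n-T_n\big),\qquad 2\sigma\langle W\varepsilon,z\rangle_n+\sigma^2\big(\|W\varepsilon\|_n^2-V_n\big).$$
Rows of $W$ sum to one, so its squared operator norm is at most $\nu$. Also $\sum W_{ij}^2\le C\hat nV_n$. By A3, the second moments given the curves are thus at most $C(B_n+V_n)/\hat n$ and $C\nu(B_n+V_n)/\hat n$. Apply the Markov rule. ∎

#### 5.2.7. Proof of Lemma 3

**(a)** Boundary rows are negligible, and the sample mean of $\mathbf r$ tends to $\bar r$. The ergodic theorem gives $(B_n,V_n,T_n)\to(B,V,T)$. Apply Lemma 2, with $\nu$ bounded.

**(b)** Let $\pi(b_1)$ be the probability that $d(X_0,X_h)\le b_1$ for some $0<\|h\|\le\ell$. By A2, $\pi(b_1)\to0$ as $b_1\to0$, which gives the first assertion. The ergodic theorem gives $\sup_{b\le b_1}\pi_n\le\pi(b_1)+o_P(1)$. Conclude by (2) and Lemma 2.

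**(c)** Let $M_{i,h}$ count the sites $j$ with $0<\|j-i\|\le\ell_1/2$ and $d(X_i,X_j)\le d(X_i,X_{i+h})$. Consider a nonempty row $i$ at distance more than $\ell_1$ from the boundary. By monotonicity of the kernels, $W_{i,i+h}\le\min(1,C/M_{i,h})$ for all $b$ and all $\ell\ge\ell_1$. The ergodic theorem then gives
$$\sup_{b,\ \ell\ge\ell_1}|T_n|\le\sum_{h\ne0}|\Gamma(h)|\,\mathbb E\min(1,C/M_{0,h})+o_P(1).$$
By ergodicity and separability, a.s. every ball of positive radius around $X_0$ contains infinitely many of the curves. Since $d(X_0,X_h)>0$ a.s., we get $M_{0,h}\to\infty$ as $\ell_1\to\infty$. The sum tends to zero by dominated convergence.

**(d)** Fix $b<\infty$. Let $M_i$ count the sites with $0<\|j-i\|\le\ell_1$ and $d(X_i,X_j)\le b/2$. For $\ell=\infty$, an interior row with $M_i\ge1$ has squared bias at most $Cb^2$ and satisfies $\sum_jW_{ij}^2\le C/M_i$. Hence
$$\limsup_n\mathbb EL_n(b,\infty)\le Cb^2+C\,\mathbb E\min(1,1/M_0).$$
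Let $\ell_1\to\infty$ and then $b\to0$. ∎

#### 5.2.8. Proof of Lemma 4

Let $H$ be the set of sites other than $0$ and $h$ within distance $\ell/2$ of the origin. Then $w_h\le C\xi_h/(\xi_h+\sum_{j\in H}\xi_j)$. Condition on $X_0=x$, and put
$$\psi(u)=\int\big(1-\exp\{-uK_1(d(x,y)/b)\}\big)\mu(dy).$$
Writing $1/z=\int_0^\infty\exp(-uz)\,du$ and applying A4 one site at a time gives
$$\mathbb E\Big(\frac{\xi_h}{\xi_h+\sum_H\xi_j}\,\Big|\,X_0=x\Big)\le\int_0^\infty C_0\psi'(u)\Big(1-\frac{\psi(u)}{C_0}\Big)^{|H|}du\le\frac{C_0^2}{|H|+1}.$$
So $\mathbb Ew_h\le C\ell^{-N}$ and $|T|\le C\ell^{-N}$. The same argument inside $\mathcal I_n$ gives $\mathbb EW_{ij}\le C/k$, and hence $\mathbb E|T_n|\le C/k$.

Each $\eta(\ell)$ is finite by Lemmas 1 and 3(b). It remains to show that $\ell^N\inf_b(B+V)\to\infty$. Fix $b_1>0$. For $b\ge b_1$, Lemma 1 gives $B\ge cJ(b_1)^2$.

For $b<b_1$, let $M$ be the number of positive weights, and let $\pi=\mathbb P(M>0)$. Then $B\ge v-C\pi$. By A3, the Cauchy–Schwarz inequality and A4,
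$$V\ge c\,\mathbb E\frac{1_{\{M>0\}}}M\ge\frac{c\pi^2}{\mathbb EM}\ge\frac{c\pi^2}{\ell^N\bar\varphi(b_1)} .$$
So either $B\ge v/2$ or $V\ge c/(\ell^N\bar\varphi(b_1))$. Therefore $\liminf_\ell\ell^N\inf_b(B+V)\ge c/\bar\varphi(b_1)$. Let $b_1\to0$. ∎

#### 5.2.9. Proof of Lemma 5

Let $M_i=\#\{j:K_{ij}>0\}$. Given $X_i$ and any other curves, $X_j$ lies within distance $b$ of $X_i$ with probability at most $C\varphi$, and within $b/2$ with probability at least $c\varphi$. Successive conditioning and Chernoff's bounds show that, whp, for all $i$ and $t$,
$$M_i\le C\max(k\varphi,\log^2n),\qquad S_i\ge ck\varphi\ \text{ whenever }k\varphi\ge\log^2n. \tag{10}$$
We work on this event. As $(K_{ij})$ is symmetric, $\nu\le C$ when $k\varphi\ge\log^2n$, and $\nu\le C\log^2n$ otherwise.

**(a)** At a pair that is not regular, (10) gives $V_n\ge c\pi_n\hat n^{-\delta'}$. With (2), this gives $B_n+\sigma^2V_n\ge c\hat n^{-\delta'}$. The error in Lemma 2 is $o(\hat n^{-\delta'})$, since $\delta'<1/2$.

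**(b)** Uniformly over regular pairs,
$$\frac\Lambda k+\Lambda\sqrt{\frac R{\hat n}}+\frac\Lambda{(k\varphi)^{3/2}}+\frac{\Lambda\underline b^2}{k\varphi}=o(R). \tag{11}$$
For the first three terms, use $kR\ge k^\zeta$ and $\hat n\geq k\ge k\varphi\ge\hat n^{\delta'}$. For the last, either $\underline b^{\gamma+D}\le k^{-1/2}$, so that $\Lambda\underline b^2\to0$, or $1/(k\varphi)\le k^{-1/2}R$.

Let $|g(x,y)|\le1_{\{d(x,y)\le b\}}$, and let the numbers $\lambda_j\in[0,1]$ vanish outside $O(k)$ sites. Then
$$\mathbb E\Big(\sum_{j\ne i}\lambda_j\Big[g(X_i,X_j)-\int g(X_i,y)\mu(dy)\Big]\Big)^2\le Ck\varphi. \tag{12}$$
Indeed, A4 lets us replace $X_i$ by an independent draw $x$ from $\mu$, at the cost of a factor $C_0$. For fixed $x$, the summands are centered with variance at most $C\varphi$. By A4 and A5, their covariance at lag $h$ is at most $C\min(\varphi^2,\|h\|^{-\theta})\le C\varphi\|h\|^{-\theta/2}$ in absolute value. This is summable because $\theta>2N$.

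*Bias.* With $\beta=r_b-r$, write $(W\mathbf r-\mathbf r)_i=\beta(X_i)+u_i$, where
$$u_i=S_i^{-1}\sum_jK_{ij}\big(r(X_j)-r_b(X_i)\big).$$
Apply (12) to $g(x,y)=K_1(d(x,y)/b)(r(y)-r_b(x))/(C\underline b)$, whose integral in $y$ vanishes. With (10), this gives $\|u\|_n^2\le\Lambda\underline b^2/(k\varphi)$ whp.

The covariance argument used for (12) also gives $\operatorname{Var}(\hat n^{-1}\sum_i\beta(X_i)^2)\le CB_\infty/\hat n$. By (11), $B_n=B_\infty+o_P(R)$ uniformly.

*Variance.* By (10), the terms of $V_n$ with $j\ne j'$ are bounded in total by
$$\frac C{\hat n(k\varphi)^2}\sum_i\sum_{j\ne j'}K_{ij}K_{ij'}|\Gamma(j-j')| .$$
By A4, this has mean $O(1/k)$.

The remaining terms are $\hat n^{-1}\sum_iS_i^{-2}\sum_jK_{ij}^2$. Apply (12) to $S_i$ and to $\sum_jK_{ij}^2$. Each differs from its centering by $O(\sqrt{k\varphi})$ in $L^1$, and both centerings are of order $k\varphi$. Using (10), we obtain, whp,
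$$\Big|\frac1{\hat n}\sum_i\Big(S_i^{-2}\sum_jK_{ij}^2-\kappa_i(\ell)\chi_b(X_i)\Big)\Big|\le\frac\Lambda{(k\varphi)^{3/2}} .$$

Thus $B_n+\sigma^2V_n=Q_n+o_P(R)$ uniformly. Finally, $|T_n|\le\Lambda/k$ whp by Lemma 4. Lemma 2, with $\nu\le C$, and (11) complete the proof. ∎
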